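# A Batched Predictor-Corrector Algorithm for Semidefinite Optimization with Fewer than √n Rounds of Newton Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Koulaei and Terlaky proved an $O(n\log(1/\epsilon))$ iteration bound for a Mehrotra-type algorithm for semidefinite optimization with $n\times n$ matrices and $m$ constraints. The best later bounds are $\tilde O(\sqrt d)$ iterations per halving of the duality gap, where $d=\min\{m,n\}$. We show that polynomially fewer consecutive rounds of Newton solves suffice if a round may contain several right-hand sides. For any integer $1\le R\le d^{2/5}$ and a strictly feasible start in the wide neighborhood, our randomized algorithm uses per halving $O(\log n)$ factorizations and, in expectation, $\tilde O(R)$ rounds with $\tilde O(md/R^3)$ right-hand sides in all. In particular, $\tilde O(d^{2/5})$ rounds and $\tilde O(m/d^{1/5})$ right-hand sides suffice. We assume exact arithmetic and exact minimization over the span of the computed directions, and we count the evaluation of a leverage matrix as a factorization. The result bounds the use of the Newton system, not the running time.

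**Keywords:** Semidefinite optimization, predictor-corrector algorithms, multiple correctors, subspace search, randomized algorithms.

## 1 Introduction

Most interior-point codes for semidefinite optimization (SDO) follow Mehrotra [15]. They factor the Newton system once per iteration and solve it for a predictor and then for a second-order corrector. Salahi, Peng and Terlaky [20] made this scheme polynomial for linear optimization (LO) by adding a safeguard. Koulaei and Terlaky [9] carried their algorithm over to SDO and obtained the iteration bound $O(n\log(X^0\bullet S^0/\epsilon))$.

This bound has been improved in two ways. Using the neighborhood of Ai and Zhang [1], extended to SDO by Li and Terlaky [11], Liu and Liu [13] and Pirhaji, Zangiabadi and Mansouri [19] replaced $n$ by $\sqrt n$ for second-order corrector algorithms. Recently Song and Zhang [21] extended the Lee–Sidford barrier [10] to SDO and reached $\tilde O(\sqrt m)$ iterations per halving of the gap. Their algorithm in [22] keeps $\tilde O(\sqrt n)$ iterations and makes each one cheaper. So the best bound known to us on the number of Newton solves that must be done one after another is $\tilde O(\sqrt d)$ per halving, with $d=\min\{m,n\}$.

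Gondzio [4], Jarre and Wechs [6], and Mehrotra and Li [16] compute many directions from one factorization, but we know of no worst-case bound below $\sqrt d$ for such schemes. For LO, Jiang, Kyng and Zöcklein [7] need only $O(\log(n/\epsilon))$ long steps, with an inner loop that has access to the whole projection matrix.

In this paper we go below $\sqrt d$ by solving in batches. A *round* is a set of solves whose right-hand sides are all known in advance, so an iteration of [9] has at most three rounds. Let the strictly feasible starting point lie in the wide neighborhood $\mathcal N_\infty^-(\gamma)$, and put
$$\mathcal L=\log\frac{2n\,X^0\bullet S^0}{\gamma\epsilon}.$$
For every integer $1\le R\le d^{2/5}$, our randomized algorithm reaches gap $\epsilon$ with $O(\mathcal L\log n)$ factorizations and, in expectation,
$$O(R\,\mathcal L\log n)\ \text{ rounds},\qquad O\!\left(\frac{md}{R^3}\,\mathcal L\log^6n\right)\ \text{ solves}.$$
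Thus $\tilde O(d^{1/3+\delta}\mathcal L)$ rounds and $\tilde O(m\,d^{-3\delta}\mathcal L)$ solves suffice for any $0<\delta\le1/15$.

The gain has a price. The total number of solves is larger than in the methods above, the step-length search becomes an exact search over the span of the computed directions, and the Newton matrix is a sum of several Schur complements of the usual kind. Also, one round with $m$ right-hand sides reveals the whole constraint space. The bound is therefore informative when the number of solves is below $m$, for instance when $d\ge n^{c}$ for a fixed $c>0$ and $\mathcal L=d^{o(1)}$. We claim no improvement in arithmetic cost or parallel time, and our constants are very large.

The proof combines two estimates. First, adding $p$ Gaussian directions to the search space shrinks the primal residuals by a factor of about $\sqrt p$. Second, suitable second-order correctors make the sum of $R$ normalized residuals about as easy to remove as a single one.

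Several tools are borrowed. The leverage condition is that of Song and Zhang [21]. We maintain it by matrix multiplicative weights [2] and initialize it by a matrix version of the iteration in [3]. Orthogonal gradients from subspace minimization go back to Nemirovski and Yudin [17], and sketches governed by Gaussian width appear in [18]. The correctors draw on randomized range finding [5] and on the blocking of directions in discrepancy algorithms [14]. Learning a low-rank model to save matrix-vector products is related to [8].

Section 2 describes the problem, the operations that we count, and the algorithm. Section 3 analyzes its centering procedure. Section 4 proves the complexity bound, and Section 5 concludes. Auxiliary results are in the Appendix.

We use the following notation:

- $\mathcal S^n$: the symmetric $n\times n$ matrices, with $n\ge2$, ordered by $\preceq$;
- $G\bullet H=\operatorname{Tr}(G^TH)$;
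- $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$: the spectral, Frobenius and nuclear norms;
- $\tilde O(\cdot)$: a bound up to powers of $\log n$.

## 2 The SDO problem and the algorithm

### 2.1 The SDO problem

Given $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, we consider the pair
$$\min\{C\bullet X: A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$
$$\max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

**Assumption 1.** The $A_i$ are linearly independent. In particular $\log m=O(\log n)$.

**Assumption 2.** We are given a point $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$ with $0<\gamma\le1$. That is, it is strictly feasible and $\lambda_{\min}(X^0S^0)\ge\gamma X^0\bullet S^0/n$.

Let $L=\operatorname{span}\{A_1,\dots,A_m\}$. We omit $y$, which is carried along with $S$. Suppose several pairs $(X,S)$ have first components that differ by elements of $L^\perp$ and second components that differ by elements of $L$. Then the gap $X\bullet S$ of a convex combination of these pairs is the same convex combination of their gaps.

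### 2.2 The Newton system and the operations counted

A *scaling* is a finite list $\mathcal D=\{(X_k,D_k)\}$ of pairs of positive definite matrices. For $U,V\in L$ put
$$\mathcal D[U]=\tfrac12\sum_k(X_kUD_k+D_kUX_k),\qquad \langle U,V\rangle=\mathcal D[U]\bullet V .$$
This makes $L$ a Euclidean space, with norm given by $|U|^2=\sum_k\|X_k^{1/2}UD_k^{1/2}\|_F^2$. The Newton system with right-hand side $Y\in\mathcal S^n$ is
$$\Delta X\in L^\perp,\qquad \Delta S\in L,\qquad \Delta X+\mathcal D[\Delta S]=Y. \tag{1}$$
The list $\{(X,S^{-1})\}$ gives the familiar HKM system. We write $Y^\sharp$ for the solution $\Delta S$. It is characterized by
$$\langle Y^\sharp,U\rangle=Y\bullet U\qquad(U\in L).$$
Hence $\mathcal D[U]^\sharp=U$, and $Y^\sharp=0$ exactly when $Y\in L^\perp$.

Let $H=(\langle A_i,A_j\rangle)$ be the Schur complement, and let $Q_1,\dots,Q_m$ be any orthonormal basis of $L$. The *leverage matrix* of $Y$ is
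$$\Phi_{\mathcal D}(Y)=\sum_{i,j}(H^{-1})_{ij}A_iYA_j=\sum_jQ_jYQ_j .$$
It is a derivative of $\log\det H$ with respect to the scaling, as used in volumetric barrier methods. We drop the subscript when $\mathcal D$ is the current scaling.

The algorithm uses the data only through the following operations.

- A *factorization* forms and factors $H$, or evaluates one leverage matrix. For dense data both cost $O(mn^3+m^2n^2+m^3)$ operations when $H$ is updated by one pair at a time.
- A *solve* computes $Y^\sharp$ from a stored factor.

A *round* is one factorization, or a set of solves whose right-hand sides are known before any of them is carried out. Other work is exact and is not counted. It consists of operations on matrices already computed, Gaussian sampling, and minimization of a smooth convex function over the span of computed directions.

One solve gives the vector in $L$ that represents any explicit linear functional. For example, let the $G_k$ have independent standard normal entries. The functional $U\mapsto\sum_kG_k\bullet(X_k^{1/2}UD_k^{1/2})$ is then represented by a standard Gaussian vector of $L$.

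All these notions are invariant when $S$ and $L$ are transformed by $P(\cdot)P^T$ and $X,X_k,D_k$ by $P^{-T}(\cdot)P^{-1}$. We use this freedom to make the current $S$ equal to $I$.

### 2.3 The neighborhood and the algorithm

We fix the parameters
$$M=2^{16},\quad K=2^{11},\quad w=2^{26}m,\quad g=100M^2w,$$
$$\eta=2^{-30},\quad T=\lceil2^{36}\log n\rceil,\quad \tau=\frac{m}{5Tn},\quad \ell=\max\{1,\tau\}.$$
Note that $g=O(m)$ and $d\le m/\ell\le5Td$.

A triple $(X,S,\mathcal D)$ belongs to the neighborhood $\mathcal N$ if $X\succ0$, $S\succ0$ is dual feasible, $X\bullet S\le g$, and
$$\Phi(S^{-1})\preceq S,\qquad \Phi(D_k)\preceq D_k^{-1}\ \text{ for all }k, \tag{N1}$$
$$\sum_k\big(X_k+D_k\Phi(X_k)D_k\big)\preceq X, \tag{N2}$$
$$2^{-22}\tfrac mn S^{-1}\preceq X,\qquad \tau D_k\preceq X\ \text{ for all }k. \tag{N3}$$
These conditions are preserved when $X$ increases. After an initial phase, $\mu X$ will be primal feasible for a parameter $\mu>0$. By (N3), the pair $(\mu X,S)$ then lies in $\mathcal N_\infty^-(\gamma_0)$ for the absolute constant $\gamma_0=2^{-22}m/g$.

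Section 3 constructs a procedure Center for a triple $(X,I,\mathcal D)\in\mathcal N$. Its input is a matrix $W\succeq0$ with
$$\operatorname{Tr}W+m+1\le g/16. \tag{2}$$
It returns matrices $X^+,S^+,Z$ such that
$$X^+-X\in L^\perp,\qquad S^+-I\in L,\qquad S^+\succeq0,\qquad X^+\bullet S^+\le g/8, \tag{3}$$
$$MI\preceq Z\preceq(M+1)I+2S^+,\qquad Z^{-1}WZ^{-1}+\tfrac mnZ^{-1}\preceq X^+. \tag{4}$$
Below, $\mathcal D/16$ denotes the list $\{(X_k/16,D_k/16)\}$. Its Schur complement is $H/256$.

**Algorithm 1**

*Input:* an integer $1\le R\le d^{2/5}$, an accuracy $\epsilon>0$, and $(X^0,S^0)$ as in Assumption 2.

Compute $\mathcal D$ and $\tilde X$ by Lemma 4.1. Set $\mu=X^0\bullet S^0/m$, $\theta=1$, $X=X^0/\mu+\tilde X$ and $S=S^0$.

While $\theta>0$ or $\mu X\bullet S>\epsilon$, perform the following *stage*.

1. *Centering step.* Scale so that $S=I$. For $t=1,\dots,T$:
   - let $W_t$ be the multiple of $\exp(\eta\sum_{s<t}G_s)$ with trace $w$;
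   - let $(X_t^1,S_t^1,Z_t^1)=\text{Center}(5M^2W_t)$ and $\bar X_t=M^2(Z_t^1)^{-1}W_t(Z_t^1)^{-1}$;
   - let $(X_t^2,S_t^2,Z_t^2)=\text{Center}(1280\,\Phi(\bar X_t))$ and $\bar D_t=(Z_t^2)^{-1}$;
   - let $S_t=\frac18I+\frac7{16}(S_t^1+S_t^2)$ and $\mathcal D_t=\mathcal D/16\cup\{(\bar X_t,\bar D_t)\}$;
   - let $\Psi_t=\Phi_{\mathcal D_t}(S_t^{-1})$, $B_t=I-M(Z_t^1)^{-1}$ and $G_t=\Psi_t-2KB_t$.

   Put
   $$X'=\tfrac18X+\tfrac7{16T}\sum_t(X_t^1+X_t^2),\qquad S'=\tfrac1T\sum_tS_t,$$
   $$\mathcal D'=\mathcal D/16\cup\{(\bar X_t/T,\bar D_t):t=1,\dots,T\}.$$

2. *Update step.* Undo the scaling and set $(S,\mathcal D)\leftarrow(S',\mathcal D')$. Then apply the first case that holds:
   - if $\theta=0$, set $X\leftarrow2X'$ and $\mu\leftarrow\mu/2$;
   - if $\theta\tilde X\preceq X^0/\mu$, set $X\leftarrow(X'+X^0/\mu-\theta\tilde X)/2$ and $\theta\leftarrow0$;
   - otherwise set $X\leftarrow(X'+X^0/\mu)/2$ and $\theta\leftarrow\theta/2$.

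Return $(\mu X,S)$.

## 3 Analysis of the centering procedure

Throughout this section $(X,I,\mathcal D)\in\mathcal N$ and $W$ satisfies (2). In particular $\operatorname{Tr}X\le g$ and $\Phi(I)\preceq I$.

### 3.1 The second-order term

For $U,V\in L$ define
$$\Xi(U,V)=\tfrac12\sum_kD_k(UX_kV+VX_kU)D_k,\qquad U\circ V=\Xi(U,V)^\sharp .$$
We abbreviate $\Xi(U)=\Xi(U,U)\succeq0$ and $\tilde\Xi(U)=X^{-1/2}\Xi(U)X^{-1/2}$. Let $J_U:L\to L$ be the map $V\mapsto U\circ V$. Applying $J_U$ or its adjoint $J_U^*$ takes one solve. The matrix $\Xi$ plays the part of Mehrotra's second-order term.

**Lemma 3.1.** *For every $U\in L$ and every orthonormal basis $Q_j$ of $L$:*

*(a) $\sum_j\Xi(Q_j)\preceq X$;*

*(b) $\operatorname{Tr}\tilde\Xi(U)\le|U|^2/\tau$ and $\Xi(U)\preceq|U|^2X/\ell$;*

*(c) the Hilbert–Schmidt norm of $J_U$ is at most $|U|$.*

*Proof.* The sum in (a) equals $\sum_kD_k\Phi(X_k)D_k$, so (a) follows from (N2).

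By (N3), $D_kX^{-1}D_k\preceq D_k/\tau$. Hence
$$\operatorname{Tr}\tilde\Xi(U)=\sum_k\operatorname{Tr}(X_kUD_kX^{-1}D_kU)\le|U|^2/\tau .$$
This gives $\Xi(U)\preceq|U|^2X/\tau$, while (a) gives $\Xi(U)\preceq|U|^2X$. Together they prove (b).

For (c), observe that
$$\langle J_U^*Q_j,V\rangle=\sum_k(X_k^{1/2}UD_kQ_jD_k^{1/2})\bullet(X_k^{1/2}VD_k^{1/2}).$$
The Cauchy–Schwarz inequality and (N1) then yield
$$\sum_j|J_U^*Q_j|^2\le\sum_k\operatorname{Tr}\big(X_kUD_k\Phi(D_k)D_kU\big)\le|U|^2.\qquad\square$$

We say that $E\in\mathcal S^n$ *absorbs $U\in L$ at level $\lambda\ge0$* if
$$E^\sharp=U,\qquad E\preceq\lambda X,\qquad \operatorname{Tr}E\ge-\lambda g.$$
Levels add under sums and scale under positive multiples. If $U$ is a primal residual, then adding $\lambda X-E\succeq0$ removes it, at the cost of a multiple of $X$.

**Lemma 3.2.** *Suppose that $E_2$ absorbs $U\circ U$ at level $\lambda$ and that $\operatorname{Tr}\Xi(U)\le\lambda'g$. If $\kappa>0$ and $\kappa^2\ge\lambda+2\lambda'$, then*
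$$E=\mathcal D[U]+\frac{E_2-\Xi(U)}{2\kappa}$$
*absorbs $U$ at level $\kappa$. In particular, $\mathcal D[U]$ absorbs $U$ at level $\sqrt{3/\ell}\,|U|$.*

*Proof.* Clearly $E^\sharp=U$. Put $P_k=(I-D_kU/\kappa)X_k(I-UD_k/\kappa)\succeq0$. Then
$$\mathcal D[U]-\frac{\Xi(U)}{2\kappa}=\frac\kappa2\sum_k(X_k-P_k)\preceq\frac\kappa2X .$$
Since $\sum_k\operatorname{Tr}P_k\le2\sum_k\operatorname{Tr}X_k+2\operatorname{Tr}\Xi(U)/\kappa^2$, the trace of this matrix is at least $-(\kappa/2+\lambda'/\kappa)g$. Adding $E_2/(2\kappa)$ gives the level $\kappa/2+(\lambda+2\lambda')/(2\kappa)\le\kappa$.

For the last claim take $E_2=\Xi(U)$ and $\lambda=\lambda'=|U|^2/\ell$, using Lemma 3.1(b). $\square$

### 3.2 The procedure

Put $\alpha=32/33$ and $\beta=32\log((M+4)gn)$. For $V\in\mathcal S^n$ with $Z(V):=(M+2)I+V\succ0$, define the convex functions
$$F(V)=W\bullet Z(V)^{-1}-\tfrac mn\log\det Z(V)+\tfrac1n\operatorname{Tr}e^{-\beta(I+V)},$$
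$$f(V)=F(V)+\alpha X\bullet V.$$
The negative gradient of $F$ is
$$N(V)=Z(V)^{-1}WZ(V)^{-1}+\tfrac mnZ(V)^{-1}+\tfrac\beta ne^{-\beta(I+V)}\succeq0 .$$
With a sufficiently large absolute constant $C_0$, let
$$\nu=\lfloor\log_2R\rfloor+1,\qquad \Lambda=6\log(10m),\qquad h=\big(11\nu\sqrt\Lambda/\ell\big)^{1/2},$$
$$j_0=\lceil R\ell\rceil,\qquad p=\left\lceil\frac{C_0m^2\log^{7/2}n}{\ell R^3}\right\rceil .$$
For $t\ge1$, let $I_t$ be the interval of integers that ends at $t$ and whose length is the largest power of two dividing $t$.

**Procedure Center($W$)**

1. Let $\mathcal K$ be the span of $p$ independent standard Gaussian vectors of $L$.

2. For $t=0,1,\dots,R$, do the following.

   *Predictor.* Let $V_t$ minimize $f$ over $\mathcal K$, and put $N_t=N(V_t)$ and $\rho_t=(N_t-\alpha X)^\sharp$. If $\rho_t=0$, go to Step 4 with the single weight $\omega_t=1$ and with $\sigma E=0$. Otherwise add $q_t=\rho_t/|\rho_t|$ to $\mathcal K$.

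   *Correctors* (for $t\ge1$). Put
   $$r_t=\sum_{s=1}^tq_s,\qquad r(I_t)=\sum_{s\in I_t}q_s,\qquad o_t=\sum_{s=2}^tr_{s-1}\circ q_s .$$
   Add the following vectors to $\mathcal K$:

   - (C1) the vector representing $U\mapsto\operatorname{Tr}\Xi(q_t,U)$;
   - (C2) $j_0|I_t|$ vectors $J_{r(I_t)}^*\xi$, each with a fresh standard Gaussian $\xi\in L$;
   - (C3) the vector $J_{r_t}^*o_t$;
   - (C4) if $\tau>1$, $j_0$ fresh centered Gaussian vectors with covariance form $U\mapsto\tilde\Xi(q_t)\bullet\tilde\Xi(U)$.

3. Put $\sigma=(\sum_{t=1}^R|\rho_t|^{-1})^{-1}$, $\omega_t=\sigma/|\rho_t|$ for $1\le t\le R$, and
   $$E=\mathcal D[r_R]+\frac1{2h}\Big(\sum_{t=1}^R\Xi(q_t)+2\mathcal D[o_R]-\Xi(r_R)\Big).$$
   Restart the procedure unless $\sigma E\preceq X/33$ and $\sigma\operatorname{Tr}E\ge-g/33$.

4. Return
   $$X^+=\sum_t\omega_tN_t+\tfrac1{33}X-\sigma E,\qquad S^+=I+\alpha\sum_t\omega_tV_t,\qquad Z=\Big(\sum_t\omega_tZ(V_t)^{-1}\Big)^{-1}.$$

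Each vector in (C4) takes one solve. It represents the functional $U\mapsto\sum_kG_k\bullet(\Theta^{1/2}D_kUX_k^{1/2})$, where $\Theta=X^{-1}\Xi(q_t)X^{-1}$ and the $G_k$ are standard Gaussian matrices.

The first lemma shows that the procedure is well defined.

**Lemma 3.3.** *Each minimizer $V_t$ exists, and $\rho_t$ is orthogonal to the space over which $V_t$ was computed. Moreover:*

*(a) $-(M+3)g\le f(V_t)\le g$ and $I+V_t\succeq-I/32$;*

*(b) $\operatorname{Tr}N_t+\alpha X\bullet V_t\le g/16$ and $\operatorname{Tr}N_t\le2g$.*

*Proof.* We have $f(0)\le\operatorname{Tr}W+1\le g$. By (N3), writing $z_i$ for the eigenvalues of $Z(V)$,
$$\alpha X\bullet V-\tfrac mn\log\det Z(V)\ge-(M+2)g+\tfrac mn\sum_i\big(2^{-22}\alpha z_i-\log z_i\big).$$
Each summand is at least $-15$ and tends to infinity with $z_i$. As $15m\le g$, we get
$$f(V)\ge-(M+3)g+\tfrac1n\operatorname{Tr}e^{-\beta(I+V)}.$$
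By the choice of $\beta$, the set $\{f\le g\}$ lies in $\{I+V\succeq-I/32\}$. It is therefore a compact subset of the open domain of $f$. This proves existence and (a). Orthogonality is the first-order optimality condition.

That condition also gives $\alpha X\bullet V_t=N_t\bullet V_t$. Hence
$$\operatorname{Tr}N_t+\alpha X\bullet V_t=N_t\bullet(I+V_t)\le\operatorname{Tr}W+m+1\le g/16 .$$
Here we used that $y/(M+1+y)^2$, $y/(M+1+y)$ and $\beta ye^{-\beta y}$ are at most $1$ for $y\ge-1/32$. Finally, (a) implies $\alpha X\bullet V_t\ge-\operatorname{Tr}X\ge-g$, so $\operatorname{Tr}N_t\le2g$. $\square$

Consequently the $q_t$ are orthonormal, and each is orthogonal to all vectors added to $\mathcal K$ before it. The next lemma shows that the initial Gaussian batch makes the predictors short.

**Lemma 3.4.** *With probability at least $0.9$, either some $\rho_t$ vanishes or*
$$\sigma=O\!\left(\frac{m\log n}{\sqrt{R^3p}}\right).$$

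*Proof.* Let $\Delta\in\mathcal S^n$ with $\|\Delta\|\le1/\beta$, and write $Z_t=Z(V_t)\succeq MI$ and $Y_t=I+V_t$. The resolvent identity, the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, and the Golden–Thompson inequality give, respectively,
$$(Z_t+\Delta)^{-1}\preceq Z_t^{-1}-Z_t^{-1}\Delta Z_t^{-1}+\|\Delta\|^2Z_t^{-2},$$
$$-\log\det(Z_t+\Delta)\le-\log\det Z_t-Z_t^{-1}\bullet\Delta+\|\Delta\|^2\operatorname{Tr}Z_t^{-1},$$
$$\operatorname{Tr}e^{-\beta(Y_t+\Delta)}\le e^{-\beta Y_t}\bullet(I-\beta\Delta+\beta^2\Delta^2).$$
Together with $\operatorname{Tr}N_t\le2g$, these imply
$$F(V_t+\Delta)\le F(V_t)-N_t\bullet\Delta+2\beta g\|\Delta\|^2. \tag{5}$$

By convexity,
$$F(V_t+\Delta)\ge F(V_{t+1})-N_{t+1}\bullet(V_t+\Delta-V_{t+1}).$$
Also $(N_{t+1}-\alpha X)\bullet(V_t-V_{t+1})=0$, because the search spaces increase. Combining both facts with (5), we obtain
$$f(V_t)-f(V_{t+1})\ge(N_t-N_{t+1})\bullet\Delta-2\beta g\|\Delta\|^2 .$$
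Let $\delta_t=\|N_t-N_{t+1}\|_1\le4g$ and choose $\Delta=\frac{\delta_t}{4\beta g}\operatorname{sign}(N_t-N_{t+1})$. The right-hand side is then at least $\delta_t^2/(8\beta g)$. Summing and using Lemma 3.3(a),
$$\sum_{t=0}^{R-1}\delta_t^2\le8(M+4)\beta g^2=O(m^2\log n). \tag{6}$$

The vector $\rho_{t+1}-\rho_t=(N_{t+1}-N_t)^\sharp$ is orthogonal to the $p$ Gaussian vectors of Step 1. Moreover $\rho_{t+1}\perp\rho_t$. On the event of Lemma A.3, which holds for all matrices at once,
$$|\rho_{t+1}|\le|\rho_{t+1}-\rho_t|\le C_1\sqrt{\log n/p}\;\delta_t .$$
The harmonic mean is at most the quadratic mean, so $\sigma\le R^{-3/2}(\sum_{t=1}^R|\rho_t|^2)^{1/2}$. Now (6) gives the claim. $\square$

By Lemma 3.2, a single unit vector is absorbed at level $O(\ell^{-1/2})$. For $r_R$ the same lemma loses a factor $\sqrt R$. The correctors reduce this loss to a logarithmic one.

**Lemma 3.5.** *With probability at least $0.9$, either some $\rho_t$ vanishes or $E$ absorbs $r_R$ at level $h$.*

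*Proof.* Divide the vectors in (C2) by $\sqrt{|I_t|}$ and multiply those in (C4) by $\sqrt\ell$. This does not change $\mathcal K$. By Lemma 3.1, each scaled vector is conditionally Gaussian with covariance of trace at most $1$. For (C4), where $\ell=\tau$, the trace is
$$\ell\sum_j\tilde\Xi(q_t)\bullet\tilde\Xi(Q_j)\le\ell\operatorname{Tr}\tilde\Xi(q_t)\le1.$$
We work on the event of Lemma A.4 for this sequence of vectors, and use the identity
$$r_R\circ r_R=\Big(\sum_{t=1}^R\Xi(q_t)\Big)^\sharp+2o_R. \tag{11}$$

*The cross terms.* For $s<t$, Lemma A.4 and (C2) give $j_0|r(I_s)\circ q_t|^2\le\Lambda$. The interval $\{1,\dots,t-1\}$ is a disjoint union of at most $\nu$ intervals $I_s$ with $s<t$. Therefore
$$|r_{t-1}\circ q_t|\le\nu\sqrt{\Lambda/j_0}.$$
By (C3), $o_{t-1}$ is orthogonal to $r_{t-1}\circ q_t$. It follows that $|o_R|^2\le R\nu^2\Lambda/j_0\le\nu^2\Lambda/\ell$. By Lemma 3.2, $2\mathcal D[o_R]$ absorbs $2o_R$ at level $2\sqrt3\,\nu\sqrt\Lambda/\ell$.

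*The diagonal terms.* We claim that
$$\sum_{t=1}^R\Xi(q_t)\preceq\lambda_1X,\qquad\lambda_1=(1+\sqrt{2\Lambda})/\ell. \tag{7}$$
If $\tau\le1$, this follows from Lemma 3.1(a). Otherwise write $\tilde\Xi_t=\tilde\Xi(q_t)$. Lemma A.4 and (C4) give $j_0\ell\sum_{s<t}\tilde\Xi_s\bullet\tilde\Xi_t\le\Lambda$ for every $t$, and hence
$$\sum_{s\ne t}\tilde\Xi_s\bullet\tilde\Xi_t\le2\Lambda/\ell^2 .$$
The matrix $\sum_t\tilde\Xi_t$ has the same spectral norm as the block matrix $(\tilde\Xi_s^{1/2}\tilde\Xi_t^{1/2})_{s,t}$. The diagonal blocks of the latter have norm at most $1/\ell$ by Lemma 3.1(b). Its off-diagonal part has Frobenius norm at most $\sqrt{2\Lambda}/\ell$. This proves (7).

By the identity for $r_R\circ r_R$, the matrix $\sum_t\Xi(q_t)+2\mathcal D[o_R]$ absorbs $r_R\circ r_R$ at level $\lambda=\lambda_1+2\sqrt3\,\nu\sqrt\Lambda/\ell$. By (C1) and (7),
$$\operatorname{Tr}\Xi(r_R)=\sum_t\operatorname{Tr}\Xi(q_t)\le\lambda_1g.$$
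Since $\lambda+2\lambda_1\le11\nu\sqrt\Lambda/\ell=h^2$, Lemma 3.2 completes the proof. $\square$

**Theorem 3.6.** *Procedure Center terminates almost surely, and its output always satisfies (3) and (4). It uses only the stored factorization for $\mathcal D$. In expectation it needs $O(R)$ rounds and $O(mdR^{-3}\log^5n)$ solves.*

*Proof.* Write $\bar N=\sum_t\omega_tN_t$ and $\bar V=\sum_t\omega_tV_t$. The weights sum to one, and
$$(\bar N-\alpha X)^\sharp=\sum_t\omega_t\rho_t=(\sigma E)^\sharp .$$
Indeed, both sides equal $\sigma r_R$ after Step 3, and both vanish after an early exit. As $\alpha+1/33=1$, we get $X^+-X\in L^\perp$. By Lemma 3.3(a), $S^+=\alpha(\frac{33}{32}I+\bar V)\succeq0$.

The test in Step 3 and Lemma 3.3(b) give
$$X^+\bullet S^+=\operatorname{Tr}X^++\alpha X\bullet\bar V\le\operatorname{Tr}\bar N+\alpha X\bullet\bar V+\tfrac2{33}g\le g/8 .$$
This proves (3).

The harmonic mean $Z$ is at least $MI$. It is at most the arithmetic mean $(M+2)I+\bar V\preceq(M+1)I+2S^+$. The test also gives $X^+\succeq\bar N$, and the map $P\mapsto PWP$ is operator convex. Hence (4) holds.

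With probability at least $0.8$ the conclusions of Lemmas 3.4 and 3.5 both hold. In that case either the loop exits early, or $\sigma E$ absorbs $\sigma r_R$ at level
$$\sigma h=O\!\left(\frac{m\log^{7/4}n}{\sqrt{R^3p\,\ell}}\right).$$
This is at most $1/33$ when $C_0$ is large enough. So the expected number of attempts is at most $5/4$.

Each value of $t$ needs three rounds. The first computes $\rho_t$ and the vectors $\xi$. The second computes $r_{t-1}\circ q_t$, (C1), (C2) and (C4). The third computes (C3).

Since $\sum_{t\le R}|I_t|\le\nu R$, an attempt uses $p+O(\nu R^2\ell)$ solves. Here $p=O(mdR^{-3}\log^{9/2}n)$ because $m/\ell\le5Td$. Also $R^2\ell\le R^2m/d\le md/R^3$ because $R^5\le d^2$. $\square$

## 4 Complexity analysis of the algorithm

We first construct the initial scaling.

**Lemma 4.1.** *With $O(\log n)$ factorizations one can compute $\mathcal D$ and $\tilde X$ such that $(\tilde X,S^0,\mathcal D)\in\mathcal N$ and $\tilde X\bullet S^0\le9m$.*

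*Proof.* Scale so that $S^0=I$. For $W\succ0$ let $H(W)$ be the Schur complement of $\{(W,I)\}$, and put $\Psi(W)=\Phi_{\{(W,I)\}}(I)+\frac12I$. Set
$$W_1=I/n,\qquad W_{t+1}=\exp\big(\log W_t+\log\Psi(W_t)\big).$$
The Golden–Thompson inequality gives
$$\operatorname{Tr}W_{t+1}\le W_t\bullet\Psi(W_t)=m+\tfrac12\operatorname{Tr}W_t,$$
so $\operatorname{Tr}W_t\le2m$ for all $t$. With $T_0=\lceil\log_2(2mn)\rceil$,
$$\sum_{t=1}^{T_0}\log\Psi(W_t)=\log W_{T_0+1}-\log W_1\preceq T_0(\log2)I. \tag{8}$$

Let $B$ be the matrix obtained by stacking $A_1,\dots,A_m$. Then $\Psi(W)=B^T(H(W)^{-1}\otimes I)B+\frac12I$, and so
$$x^T\Psi(W)^{-1}x=\min_z\big\{z^T(H(W)\otimes I)z+2\|x-B^Tz\|^2\big\}.$$
Since $H(W)$ is linear in $W$, the map $W\mapsto\Psi(W)^{-1}$ is operator concave. The logarithm is operator monotone and operator concave, so $\log\Psi(W)$ is operator convex. By (8), the average $\bar W$ of $W_1,\dots,W_{T_0}$ satisfies $\Psi(\bar W)\preceq2I$.

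Take $\mathcal D=\{(2\bar W,I)\}$. Then $\Phi(I)\preceq I$, which is (N1). The matrix
$$\tilde X=2\bar W+\Phi(2\bar W)+\tfrac mnI$$
satisfies (N2) and (N3). Its trace is at most $9m$, because $\operatorname{Tr}\Phi(2\bar W)=2\bar W\bullet\Phi(I)\le4m$. $\square$

The centering step reduces the bound on the gap by a factor four and leaves a factor two to spare in the neighborhood conditions.

**Lemma 4.2.** *If $(X,S,\mathcal D)\in\mathcal N$, then all inputs to Center satisfy (2), and*
$$X'-X\in L^\perp,\qquad X'\bullet S'\le g/4,\qquad(X'/2,S',\mathcal D')\in\mathcal N .$$

*Proof.* Let $S=I$. Since $Z_t^1\succeq MI$, we have $\operatorname{Tr}\bar X_t\le w$, and then $\operatorname{Tr}\Phi(\bar X_t)\le w$. Both inputs therefore have trace at most $5M^2w$, which implies (2).

The pair $(X',S')$ is a convex combination of $(X,I)$, with weight $1/8$, and of the pairs returned by Center. By (3), $X'-X\in L^\perp$, $S'$ is strictly dual feasible, and $X'\bullet S'\le g/8+g/8$.

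Write $\Phi'=\Phi_{\mathcal D'}$. The Schur complements of $\mathcal D_t$ and $\mathcal D'$ dominate $H/256$. By Lemma A.1,
$$\Phi_{\mathcal D_t}(Y)\preceq256\,\Phi(Y),\qquad\Phi'(Y)\preceq256\,\Phi(Y)\qquad(Y\succeq0). \tag{9}$$
From (4), (9) and the definition of $S_t$,
$$0\preceq\Psi_t\preceq KI,\qquad0\preceq B_t\preceq I,\qquad B_t\preceq\frac{Z_t^1-MI}{M}\preceq\frac8MS_t,\qquad S_t^{-1}\preceq9M\bar D_t. \tag{10}$$

*The first inequality in (N1).* Since $I=M(Z_t^1)^{-1}+B_t$ and $B_t^2\preceq B_t$,
$$W_t\bullet\Psi_t=\|\Psi_t^{1/2}W_t^{1/2}\|_F^2\le2\bar X_t\bullet\Psi_t+2KW_t\bullet B_t .$$
The pair $(\bar X_t,\bar D_t)$ belongs to $\mathcal D_t$. For an orthonormal basis $Q_j$ of that scaling we thus have
$$\bar X_t\bullet\Phi_{\mathcal D_t}(\bar D_t)=\sum_j\operatorname{Tr}(\bar X_tQ_j\bar D_tQ_j)\le m.$$
With (10), this gives $W_t\bullet G_t\le18Mm\le w/32$. Since $\|G_t\|\le2K$, Lemma A.2 yields
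$$\frac1T\sum_tG_t\preceq\Big(\frac1{32}+4K^2\eta+\frac{\log n}{\eta T}\Big)I\preceq\frac1{16}I\preceq\frac12S' .$$
Also $2KB_t\preceq S_t/2$ by (10). The Schur complement of $\mathcal D'$ is the average of those of the $\mathcal D_t$. The joint convexity in Lemma A.1 now gives
$$\Phi'(S'^{-1})\preceq\frac1T\sum_t\Psi_t\preceq S'.$$

*The second inequality in (N1).* For an old pair, (9) gives $\Phi'(D_k/16)\preceq16D_k^{-1}$. For a new pair, $\bar D_t\preceq I/M$ gives $\Phi'(\bar D_t)\preceq(256/M)I\preceq\bar D_t^{-1}$.

*Condition (N2).* By (9), the old pairs contribute at most $X/16$ to the sum. By (9) and (4), the new pair with index $t$ contributes at most
$$\frac1T\big(\bar X_t+256\,\bar D_t\Phi(\bar X_t)\bar D_t\big)\preceq\frac1{5T}(X_t^1+X_t^2).$$
Since $1/5\le7/32$, the total is at most $X'/2$.

*Condition (N3).* For an old pair, $\tau D_k/16\preceq X/16\preceq X'/2$. Next, (4) gives
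$$\frac12X'\succeq\frac{7m}{32Tn}\sum_t\bar D_t .$$
The right-hand side dominates each $\tau\bar D_t$. By (10) and the convexity of the inverse, it also dominates $\frac{7}{288M}\frac mnS'^{-1}\succeq2^{-22}\frac mnS'^{-1}$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, let $0<\epsilon<X^0\bullet S^0$, and let $R$ be an integer with $1\le R\le d^{2/5}$, where $d=\min\{m,n\}$. Put $\mathcal L=\log(2nX^0\bullet S^0/(\gamma\epsilon))$. Almost surely, Algorithm 1 stops after $O(\mathcal L)$ stages with a strictly feasible primal-dual solution whose gap is at most $\epsilon$. In the model of Section 2.2 it uses*

- *$O(\mathcal L\log n)$ factorizations,*
- *$O(R\,\mathcal L\log n)$ rounds in expectation, and*
- *$O(mdR^{-3}\mathcal L\log^6n)$ solves in expectation.*

*Every subspace search has dimension $O(mdR^{-3}\log^5n)$.*

*Proof.* We show by induction that before each stage
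$$(X,S,\mathcal D)\in\mathcal N,\qquad X-X^0/\mu-\theta\tilde X\in L^\perp .$$
Initially this follows from Lemma 4.1, since $X\succeq\tilde X$ and $X\bullet S\le10m$.

Each of the three updates preserves the linear relation and produces $X\succeq X'/2$. By Lemma 4.2, it remains only to bound the new gap. If $\theta=0$, it is at most $g/2$. If $\theta>0$, then $\mu$ still has its initial value, and $S'-S^0\in L$ gives
$$\frac{X^0}\mu\bullet S'\le\Big(\frac{X^0}\mu+\theta\tilde X\Big)\bullet S'=\Big(\frac{X^0}\mu+\theta\tilde X\Big)\bullet S^0+X'\bullet(S'-S^0)\le10m+\frac g4 .$$
The new gap is then at most $g/4+5m\le g$. This completes the induction.

We have $\tilde X\preceq9m(S^0)^{-1}$ and $X^0/\mu\succeq\gamma\frac mn(S^0)^{-1}$. So $\theta$ is set to zero at the latest when $\theta\le\gamma/(9n)$, which takes $O(\log(2n/\gamma))$ stages. From then on $\mu X$ is strictly primal feasible. After $j$ further stages its gap is at most
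$$\mu g=2^{-j}(g/m)\,X^0\bullet S^0.$$
Since $g/m$ is an absolute constant, there are $O(\mathcal L)$ stages in all.

A stage makes $O(T)$ factorizations and $2T$ calls to Center, with $T=O(\log n)$. The counts follow from Lemma 4.1 and Theorem 3.6. The dimension of $\mathcal K$ is at most the number of solves in one attempt. $\square$

**Corollary 4.4.** *Under the same assumptions, let $0<\delta\le1/15$ and $R=\lfloor d^{1/3+\delta}\rfloor$. Then Algorithm 1 needs $\tilde O(d^{1/3+\delta}\mathcal L)$ rounds and $\tilde O(m\,d^{-3\delta}\mathcal L)$ solves in expectation.*

## 5 Conclusion

We have given a randomized predictor-corrector algorithm for SDO that uses batches of directions and exact subspace searches. With $d=\min\{m,n\}$, it needs in expectation $\tilde O(d^{2/5})$ rounds and $\tilde O(m/d^{1/5})$ solves per halving of the gap. The corresponding numbers of rounds are $O(n)$ in [9], $O(\sqrt n)$ in [13, 19], and $\tilde O(\sqrt m)$ in [21]. Larger batches bring the exponent $2/5$ arbitrarily close to $1/3$.

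We do not know whether this trade-off is optimal, or whether the subspace searches can be organized so that parallel time improves as well.

## A Appendix

The following results are known or are direct consequences of known ones. The convexity in the first is due to Lieb [12].

**Lemma A.1.** *For $Y\succeq0$, the matrix $\sum_{i,j}(H^{-1})_{ij}A_iYA_j$ is increasing in $Y$ and decreasing in $H\succ0$. For $Y=S^{-1}$ it is jointly operator convex in $(H,S)$.*

*Proof.* Its quadratic form at $x$ is $z^T(H^{-1}\otimes Y)z$, where $z$ stacks the vectors $A_ix$. This gives monotonicity.

To check convexity along a line, a congruence reduces the base point to $(I,I)$. The coefficient of $t^2$ in $(I+tH')^{-1}\otimes(I+tS')^{-1}$ is $P^2+PQ+Q^2$, where $P=H'\otimes I$ and $Q=I\otimes S'$. These symmetric matrices commute, so the coefficient is positive semidefinite. $\square$

**Lemma A.2** (matrix multiplicative weights; see [2]). *Let $G_t\in\mathcal S^n$ with $\eta\|G_t\|\le1$, and let $P_t$ be the multiple of $\exp(\eta\sum_{s<t}G_s)$ with trace one. Then*
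$$\lambda_{\max}\Big(\sum_{t=1}^TG_t\Big)\le\sum_{t=1}^T\big(P_t\bullet G_t+\eta\|G_t\|^2\big)+\frac{\log n}\eta .$$

*Proof.* By the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, step $t$ multiplies $\operatorname{Tr}\exp(\eta\sum_sG_s)$ by at most $1+\eta P_t\bullet G_t+\eta^2\|G_t\|^2$. The initial value is $n$. Taking logarithms gives the claim. $\square$

**Lemma A.3.** *Suppose $\Phi(I)\preceq I$, and let $\xi_1,\dots,\xi_p$ be independent standard Gaussian vectors of $L$. With probability at least $0.9$, every $Y\in\mathcal S^n$ with $Y^\sharp\perp\xi_1,\dots,\xi_p$ satisfies*
$$|Y^\sharp|\le C_1\sqrt{\log n/p}\;\|Y\|_1,$$
*where $C_1$ is an absolute constant.*

*Proof.* The $M^*$ bound [24, Theorem 9.4.2] states that, for any bounded set $\mathcal T\subset L$ and an absolute constant $C$,
$$\mathbb E\operatorname{diam}\big(\mathcal T\cap\{\xi_1,\dots,\xi_p\}^\perp\big)\le\frac{C}{\sqrt p}\,\mathbb E\sup_{U\in\mathcal T}\langle\xi_1,U\rangle .$$
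For $\mathcal T=\{Y^\sharp:\|Y\|_1\le1\}$, the supremum equals $\|\xi_1\|$. The Gaussian series bound [23, Theorem 4.1.1] gives
$$\mathbb E\|\xi_1\|\le\Big(2\Big\|\sum_jQ_j^2\Big\|\log(2n)\Big)^{1/2}\le\sqrt{2\log(2n)}.$$
Markov's inequality completes the proof. $\square$

**Lemma A.4.** *Let $z_1,z_2,\dots$ be random vectors in an $m$-dimensional Euclidean space. Suppose that, given the past, $z_i$ is centered Gaussian with covariance $\Sigma_i$ and $\operatorname{Tr}\Sigma_i\le1$. With probability at least $0.9$, for every $j$ and every $x\perp z_1,\dots,z_j$,*
$$\sum_{i\le j}x^T\Sigma_ix\le6\log(10m)\,|x|^2 .$$

*Proof.* Conditionally on the past,
$$\mathbb E|z_i|^2z_iz_i^T=(\operatorname{Tr}\Sigma_i)\Sigma_i+2\Sigma_i^2\preceq3\Sigma_i.$$
From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get $\mathbb Ee^{-z_iz_i^T/3}\preceq I-\Sigma_i/6$. Hence $\log\mathbb Ee^{-z_iz_i^T/3}\preceq-\Sigma_i/6$.

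Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{B+Y}\le\operatorname{Tr}\exp(B+\log\mathbb Ee^Y)$ for fixed symmetric $B$ and random symmetric $Y$ [23, Corollary 3.4.2]. Therefore
$$\operatorname{Tr}\exp\sum_{i\le j}\big(\Sigma_i/6-z_iz_i^T/3\big)$$
is a nonnegative supermartingale with initial value $m$. By Ville's inequality, with probability at least $0.9$ it never exceeds $10m$. On that event every eigenvalue of the exponent is at most $\log(10m)$. Evaluating its quadratic form at $x$ gives the claim. $\square$
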